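# Sample Complexity of Generative Demand Learning for Newsvendor and Pricing with Smooth Demand Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many demand records are needed to set prices and inventory for $K$ products from $k$ features when demand comes from an unknown conditional generator. The generator is $\beta$-Hölder in features and prices, has bounded marginal densities, and may depend on its latent noise in any way. Records are independent and uncensored, with a feature–price density bounded above and below. For fixed $k,K,\beta$, we bound the number of records needed to lose at most $\epsilon$ in profit at all but a fraction $\nu$ of the feature vectors. The exponents of our upper and lower bounds match whenever $\nu$ is below a constant and the class constants are large enough. One generator, trained without the costs, attains all these exponents up to an arbitrarily small loss. For one product and $\beta\ge(k+1)/2$, about $\epsilon^{-4}/\nu$ records suffice, whereas a guarantee at every feature vector needs at least about $\epsilon^{-(k+2)/2}$. Inventory rules that reweight past demands, with normalized weights of either sign determined by features and prices, need order $\epsilon^{-(k+3)/2}$ records even for affine scenarios. The results are statistical: constants depend on the dimensions, and training is not shown to be computationally efficient.

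## 1. Introduction

A retailer who sets a price and an order quantity must anticipate the whole distribution of demand, since unsold units and unmet demand are both costly. That distribution depends on the price and on observed features, and it has to be learned from past records. Gong, Liu, and Zhang (2024) proposed to learn it with a conditional generative model and to optimize against generated demand. They considered two tasks:

- **Inventory at a given price.** The price is imposed, and the order adapts to the features.
- **Joint pricing and inventory.** Both decisions adapt to the features.

They proved that the decisions are consistent, assuming that the trained generator is consistent. They also suggested extensions to several products and to feature-dependent costs. Consistency does not say how much data the approach needs. Nor does it say whether a generator has any statistical advantage over reweighting historical demands.

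We answer both questions for a natural scale of generator classes. Fixing the latent noise of a generator gives a demand curve in features and prices, which we call a *scenario*. Gong et al. require Lipschitz scenarios and a bounded demand density, with no regularity in the latent noise. We keep this structure and let the scenarios be $\beta$-Hölder for any $\beta\ge1$. Linear demand with bounded random coefficients and a bounded density is an example for every $\beta$.

Two difficulties arise. First, scenarios can cross, so expected profit and optimal orders need not inherit their higher-order smoothness. Second, the optimizer searches over prices and is drawn to prices at which the fitted model is too optimistic. Accuracy on average over historical prices is therefore the wrong target.

We prove three theorems, for independent uncensored records whose feature–price density is bounded above and below. The first constructs one generator whose decisions have regret at most $\epsilon$ outside a fraction $\nu$ of the feature vectors, once the sample size exceeds an explicit quantity $N(\epsilon,\nu)$ by an arbitrarily small power. The second shows that, for small $\nu$ and large enough class constants, no method can solve the joint problem with fewer records, up to logarithms. This holds even if the method is built for one known cost. The third shows that weighting rules whose normalized weights do not depend on past demands suffer from the curse of dimensionality, even for affine scenarios.

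For one product, the generator's average regret is $n^{-1/4+o(1)}$ or smaller as soon as $\beta\ge(k+1)/2$. The weighting rules cannot beat $n^{-2/(k+3)}$. The exact exponents also show that, for smooth enough scenarios in enough dimensions, inventory risk and feature-dependent costs each make pricing polynomially harder to learn.

### 1.1. Literature Review

#### 1.1.1. Feature-based newsvendor

Ban and Rudin (2019) analyzed empirical risk minimization and kernel weights at a fixed price. Han et al. (2023) obtained neural network rates under smoothness of the conditional quantile. Bertsimas and Kallus (2020) developed weighting rules for general decisions.

The closest comparison with generative methods is Hong et al. (2026). For convex contextual problems, they prove an $n^{-4/(k+4)}$ regret lower bound for nonnegative covariate-based weights. They show that signed weights can do better when the expected objective is smooth, and they bound generative regret through a distribution learning error. Our Theorem 3 covers signed weights. The two results are compatible because smooth scenarios need not give a smooth objective.

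#### 1.1.2. Joint Inventory and Pricing Decisions

Petruzzi and Dada (1999) review the classical models, and Harsha et al. (2021) and Qin et al. (2022) study data-driven versions. Han et al. (2026) obtain minimax online regret with contexts and censoring. In their model, price shifts the location of demand and contextual smoothness is at most Lipschitz. We study uncensored offline data, and we let prices change the shape of the distribution.

#### 1.1.3. Deep Generative Models

Rates for conditional generation are known under smoothness of the conditional law or its quantiles (Schmidt-Hieber and Zamolodtchikov 2024, Tang and Yang 2025, Chai et al. 2026, Park et al. 2026). These results measure a distributional error, while ours measure the loss after optimizing over prices.

Our proofs use several established ideas. The entropy bound applies Maurey's sampling argument (Pisier 1981) at several scales, as in work on convex hulls (Carl 1997). Barron (1993) used such sampling to separate nonlinear from linear approximation. Our estimator is a tournament in the style of Birgé (2006), with comparisons restricted to disagreement regions as in Amortila et al. (2024). The lower bound uses Assouad's method (Tsybakov 2009) and the link between random coefficients and the Radon transform (Beran et al. 1996).

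### 1.2. Organization

Section 2 recalls the newsvendor problem, and Section 3 gives the demand model. Section 4 describes the generative solution. Section 5 states the results, and Section 6 concludes. All proofs are in the Appendices.

## 2. Preliminaries: Newsvendor Problem

With price $p$, unit cost $c$, salvage value $s$, order $q$ and demand $d$, the profit is
$$\Pi(d,p,q)=(p-c)q-(p-s)(q-d)^+ .$$
Expected profit is concave in $q$. If demand has a continuous distribution function $F$, every optimal order satisfies $F(q)=\rho(p)$, where $\rho(p)=(p-c)/(p-s)$.

We take demands and orders in $[0,1]$, prices in $[1,2]$, and costs with $0\le s\le1/2$ and $s<c\le1$. The function $\rho$ is then $2$-Lipschitz in each of $p$, $c$ and $s$.

## 3. Feature-based Newsvendor and Pricing Problem

There are $k\ge1$ features and $K\ge1$ products. Write
$$m=k+K,\qquad \mathcal X=[0,1]^k,\qquad \mathcal P=[1,2]^K,\qquad z=(x,p)\in\mathcal Z=\mathcal X\times\mathcal P .$$
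The Lebesgue measure of a Euclidean set $S$ is $|S|$.

### 3.1. Demand Modeling with Features and Price

A generator is a measurable map $G(z,\eta)\in[0,1]^K$, where $\eta$ is a standard Gaussian vector of any dimension. Fix $\beta\ge1$ and $L,B\ge1$. Call $f:\mathcal Z\to[0,1]$ *$\beta$-Hölder* if its partial derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, and those of that order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

The class $\mathcal G_\beta$ consists of the generators such that, for each product $l$:

1. every scenario $G_l(\cdot,t)$ is $\beta$-Hölder;
2. for every $z$, the variable $G_l(z,\eta)$ has a density bounded by $B$.

For $K=\beta=1$, this is the class in Assumption 3 of Gong et al. (2024), up to scaling.

**Example 1.** Let $D=\frac12+\xi(x_1-\frac12)/4+U$, where $\xi$ is a fair sign and $U$ is independent and uniform on $[-\frac1{16},\frac1{16}]$. Every scenario is affine. Yet the optimal order at $\rho=3/4$ is $\frac12+\max\{\frac1{32},|x_1-\frac12|/4\}$, which is not differentiable.

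### 3.2. Decisions and Regret

Costs $(c_l,s_l)_{l\le K}$ are either *constant* or *feature-dependent*. In the second case they are arbitrary measurable functions of $x$ in the range of Section 2. Expected profit is
$$\pi_G(x,p,q)=\sum_{l=1}^K\big[(p_l-c_l)q_l-(p_l-s_l)H_{G,l}(z,q_l)\big],\qquad H_{G,l}(z,q)=\mathbb E\,(q-G_l(z,\eta))^+ .$$

A *menu* is a nonempty closed set $\mathcal M\subseteq\mathcal P$ of allowed prices. A single price gives the inventory problem, and $\mathcal M=\mathcal P$ gives the joint problem. Under the true generator $G^*$, a decision $(\hat p(x),\hat q(x))$ has regret
$$R(x)=\max_{p\in\mathcal M,\;q\in[0,1]^K}\pi_{G^*}(x,p,q)-\pi_{G^*}(x,\hat p(x),\hat q(x)).$$

## 4. Conditional Generative Solution

### 4.1. Training

Each product is treated separately. Appendix A specifies every step.

**Algorithm 1.**

1. Use half of the data for a rough estimate of the conditional distribution function. This locates the plausible orders for each constant cost.
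2. Split the function $(q-d)^+$ into smooth pieces of widths $\delta=1,\frac12,\frac14,\dots$
3. Estimate the conditional mean of each piece from the other half by a tournament. Two candidates are compared only at prices and orders where they disagree.
4. Return a generator $\hat G\in\mathcal G_\beta$ that agrees with all these estimates.

### 4.2. Decision-Making

Given features, costs and a menu, a *plug-in decision* is any maximizer of $\pi_{\hat G}(x,\cdot,\cdot)$. It needs no historical records.

One can also sample from $\hat G$ on a price grid, as in Algorithm 2 of Gong et al. (2024). At a given $x$, mesh $1/n$ and $n$ draws per price add $O(\sqrt{\log n/n})$ to the regret bound, with probability at least $1-1/n$. This follows from Lipschitz continuity in price and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.

## 5. Theoretical Results

**Assumption 1.** The records $(Z_i,D_i)$, $i\le n$, are i.i.d. They satisfy $D_i=G^*(Z_i,\eta_i)$, where $G^*\in\mathcal G_\beta$ and $\eta_i$ is independent of $Z_i$.

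**Assumption 2.** The vector $Z_i$ has an unknown density on $\mathcal Z$ with values in $[1/B,B]$.

Set
$$\theta=\begin{cases}(m-1)/\beta&\text{for constant costs},\\ m/\beta&\text{for feature-dependent costs},\end{cases}\qquad\theta_*=\max\{2,\theta\}.$$
For $\epsilon\in(0,1]$ and $\nu\in[0,1]$, with $1/0=\infty$, define
$$N(\epsilon,\nu)=\epsilon^{-2-m/\beta}+\max_{\substack{A,\delta\in(0,1]\\A\delta^2=\epsilon}}\min\left\{\frac1{A^2\delta^{m+1}},\ \frac1{\nu A^{2+\theta_*}\delta^{K+2+\theta}}\right\}.\tag{1}$$

**Theorem 1.** *Let Assumptions 1–2 hold and fix $\tau\in(0,1)$. There is an estimator $\hat G\in\mathcal G_\beta$, using only the records and $(\beta,L,B,\tau)$, such that the following holds with probability at least $1-1/n$ for all $n\ge n_0(k,K,\beta,L,B,\tau)$.*

*For every cost of either type, every menu, and every $(\epsilon,\nu)$ with $N(\epsilon,\nu)\le n^{1-\tau}$, all plug-in decisions satisfy $R(x)\le\epsilon$ outside a set of measure at most $\nu$. If $\nu=0$, this set is empty.*

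The first term in (1) is the usual cost of estimating mean demand. The second comes from the kink of the profit function. Its piece of width $\delta$ contributes order $\delta^2$ to profit, so it must be learned to relative accuracy $A=\epsilon/\delta^2$. One can learn it separately in each small cube, or pool records along scenarios. These two methods give the two entries of the minimum. The next theorem shows that no other method is better.

**Theorem 2.** *Let $B\ge24$ and $L\ge L_0(\beta,m)$, let $Z_i$ be uniform, and let $\mathcal M=\mathcal P$. There are constants $\epsilon_0,\nu_0,C>0$ with the following property, for either cost type. Suppose that*
$$\epsilon\le\epsilon_0,\qquad0\le\nu\le\nu_0,\qquad n\le N(\epsilon,\nu)/\log^C(1/\epsilon).$$
*Then there is a cost of that type such that every decision rule, even one that knows this cost, satisfies*
$$\mathbb P\big(|\{x:R(x)>\epsilon\}|>\nu\big)\ge1/8$$
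*for some $G^*\in\mathcal G_\beta$. Every scenario of $G^*$ can be taken nonincreasing in its product's own price.*

Together, the theorems determine the best attainable distribution of regret across features, at the level of exponents. In particular, they determine its mean.

**Corollary 1.** *Let Assumptions 1–2 hold, with $L$ and $B$ as in Theorem 2. For the joint problem and the worst cost of a given type, the minimax value of $\mathbb E\int R(x)\,dx$ is $n^{-1/\kappa+o(1)}$, where*
$$\kappa=\max\left\{2+\frac m\beta,\ \ 2+\frac{2(m-3)}{k+3-\bar\theta},\ \ \frac{K+2+\bar\theta}2\right\},\qquad\bar\theta=\min\{\theta,k-1\}.\tag{2}$$

We note four consequences.

- **The curse of dimensionality is confined to few feature vectors.** For $K=1$ and $\beta\ge(k+1)/2$, formula (1) gives $N(\epsilon,\nu)\le2\epsilon^{-4}/\nu$. In contrast, $N(\epsilon,0)\ge\epsilon^{-(k+2)/2}$ for every $\beta$.
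- **Prices cost more than features.** As $\beta\to\infty$, the limit of $\kappa$ is at most $\max\{4,1+K/2\}$ for every $k$. It is always at least $1+K/2$.
- **Inventory risk makes pricing harder.** If goods are made to order, only mean demand matters, and exponent $2+m/\beta$ suffices by uniform regression estimation (Stone 1982). For $m\ge4$ and large $\beta$, the exponent $\kappa$ is strictly larger.
- **Feature-dependent costs need polynomially more data.** For $k\ge2$, $m\ge4$ and large $\beta$, the two cost types have different exponents, although the costs are known in both cases.

We finally compare with the rule of Bertsimas and Kallus (2020). For one product at a given price $p$, a *weighting rule* chooses
$$\hat q(x)\in\arg\max_{q\in[0,1]}\sum_{i=1}^nw_i(x)\,\Pi(D_i,p,q),\qquad\sum_{i=1}^nw_i(x)=1 .$$
The weights may be negative, and may depend on $x$, $p$, the costs and $Z_1,\dots,Z_n$ in any measurable way. This covers kernel, nearest-neighbor and local polynomial weights. It does not cover weights tuned on the observed demands.

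**Theorem 3.** *Let $K=1$ and let $Z_i$ be uniform. Fix a price and a constant cost with $\rho(p)\in(0,1)$. There is $\alpha>0$ such that, for all large $n$ and every weighting rule, some generator with affine scenarios satisfies*
$$\mathbb E\,\big|\{x:R(x)\ge\alpha n^{-2/(k+3)}\}\big|\ge\alpha .$$
*This generator belongs to $\mathcal G_\beta$ for every $\beta$, provided $B\ge3$.*

Theorem 1 covers single-price menus. Hence the generator is polynomially better than every weighting rule when $k\ge2$ and $\beta$ is large. Table 1 summarizes the comparison.

**Table 1.** Exponent of $1/\epsilon$ in the sample size, for $K=1$, $k\ge2$ and $\beta\to\infty$.

| Task and method | Exponent | $k=5$ | $k=20$ |
|---|---|---|---|
| Joint decision, average regret, generator (optimal) | $(4k+2)/(k+3)$ | 2.75 | 3.57 |
| Joint decision, every feature vector, generator (optimal) | $(k+2)/2$ | 3.5 | 11 |
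| Inventory only, average regret, any weighting rule | $\ge(k+3)/2$ | $\ge4$ | $\ge11.5$ |

## 6. Conclusion

For generators with smooth scenarios and bounded densities, we have found the sample complexity exponents of joint pricing and inventory. Training one generator for all costs loses nothing in these exponents. For smooth enough scenarios and at least two features, it also gains a polynomial factor over weighting rules.

### 6.1. Extensions and Future Work

#### 6.1.1. Conditional Stochastic Optimization

With $\theta=m/\beta$, the proof of Theorem 1 bounds $|H_{\hat G,l}-H_{G^*,l}|$ by $\epsilon$ at all prices and orders, outside the exceptional set. If $\varphi$ is Lipschitz and $\varphi'$ has bounded variation, then
$$\mathbb E\,\varphi(G_l(z,\eta))=\varphi(1)-\varphi'(1-)H_{G,l}(z,1)+\int_{(0,1)}H_{G,l}(z,q)\,d\varphi'(q).$$
The same generator therefore has regret $O(\epsilon)$ for any objective that is a sum of such functions of individual demands, with uniform bounds. This allows fixed ordering costs, shared budgets and piecewise linear penalties.

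#### 6.1.2. Open Problems

Algorithm 1 searches exponentially large sets and uses the value of $\beta$. We do not know whether a polynomial-time method, or standard neural network training, attains (1). Our upper bound also relies on bounded densities and uncensored demand.

## Appendix A. Proof of Theorem 1

Throughout the appendices, $C$ denotes a constant depending only on the fixed parameters. Other auxiliary symbols are local to each appendix. Here $n$ is large.

Until A.4 we treat one product $l$ and drop its index. Write $f=G(\cdot,\eta)$ for a random scenario and $F_G(q|z)$ for the distribution function of $f(z)$. Scenarios are Lipschitz and densities are bounded, so $F_G$ is $C$-Lipschitz in $(z,q)$.

### A.1. Pilot estimate and windows

Put $\tilde n=n^{1-\tau/2}$ and $\zeta=\tilde n^{-1/(m+2)}$. Partition $\mathcal Z$ into cubes whose side is a small multiple of $\zeta$. In each cube, form the empirical distribution function of the first half of the demands, with $q$ rounded to a grid of the same mesh. Call the result $\tilde F$. It has finitely many possible realizations.

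Since $n\zeta^{m+2}=n^{\tau/2}$, the Chernoff and DKW inequalities give
$$\|\tilde F-F_{G^*}\|_\infty\le\zeta/2$$
with probability at least $1-n^{-2}$. Condition on a first half with this property. Let $\mathcal G'$ be the set of generators in the class with $\|F_G-\tilde F\|_\infty\le\zeta$.

We use two kinds of *windows* $\mathcal W\subseteq\mathcal Z\times[0,1]$.

- The *full window* is $\mathcal Z\times[0,1]$. For it, $\theta=m/\beta$.
- A *band* is $\{(z,q):|\tilde F(q|z)-\rho(p_l)|\le2\zeta\}$. Here $\rho$ ranges over a uniform $\zeta$-net, of size at most $C\zeta^{-2}$, of the critical ratio functions. For a band, $\theta=(m-1)/\beta$.

Let $\mathcal W_x$ be the section of $\mathcal W$ at $x$. There are finitely many distinct sections.

Call a dyadic $\epsilon\le1$ *feasible* for a window if $N(\epsilon,1)\le\tilde n$. Let $\nu(\epsilon)$ be the least $\nu$ with $N(\epsilon,\nu)\le\tilde n$. Feasibility implies
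$$\epsilon^{-2-m/\beta}\le\tilde n,\qquad\epsilon\ge n^{-1/2},\qquad\zeta\le\epsilon^{1/\beta}.\tag{3}$$
Fix a window and a feasible $\epsilon$.

### A.2. One scale at a time

Let $\Psi$ be the convolution of $t^+$ with a smooth even density supported in $[-1,1]$. Then $\Psi(t)=t^+$ for $|t|\ge1$. For dyadic $\delta<1$, put
$$\psi_\delta(t)=\Psi(t/\delta)-2\Psi(t/(2\delta)).$$
Let $\psi_1$ be smooth, supported in $[-2,2]$, and equal to $\Psi$ on $[-1,1]$. Each $\psi_\delta$ is supported in $[-2\delta,2\delta]$, and its $j$th derivative is $O(\delta^{-j})$.

Define $U_{G,\delta}(z,q)=\mathbb E\,\psi_\delta(q-f(z))$. Telescoping and the density bound give
$$\Big|H_G-\sum_{\delta\text{ dyadic},\ \sqrt\epsilon\le\delta\le1}\delta\,U_{G,\delta}\Big|\le C\epsilon.\tag{4}$$

Fix such a $\delta$, write $U_G=U_{G,\delta}$, and put $A=\epsilon/\delta^2$. The density bound gives $|U_G|\le C\delta$ and $\mathbb E\psi_\delta(q-f(z))^2\le C\delta$. Also, $U_G=\int\psi_\delta'(q-y)F_G(y|z)\,dy$ is $C$-Lipschitz.

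Let $h$ be the largest dyadic number not exceeding $\min\{\delta n^{-\tau/(4m)},\epsilon^{1/\beta}\}$. An *$h$-cube* is a cell of the dyadic partition with side $h$.

**Lemma 1.** *On each $h$-cube of $\mathcal Z$, the function $U_G(\cdot,q)$ is within $C\epsilon$ of a polynomial of degree less than $d=\lceil4m/\tau\rceil$. Consequently, let $v=U_G-U_{G'}$, and let $Q$ be an $h$-cube of $\mathcal Z$ or the product of $\{x\}$ with an $h$-cube of $\mathcal P$. Then*
$$\sup_Q|v(\cdot,q)|\le C\big(\operatorname{avg}_Q v(\cdot,q)^2\big)^{1/2}+C\epsilon.\tag{5}$$

*Proof.* Let $T$ be the Taylor polynomial of $f$ at the center $z_0$ of the cube. Both $\psi_\delta(q-f)$ and $\psi_\delta(q-T)$ vanish on the cube unless $|q-f(z_0)|\le C\delta$. This event has probability at most $C\delta$.

The two functions differ by at most $Ch^\beta/\delta$. The second has $d$th derivatives of size $O(\delta^{-d})$, so it is within $C(h/\delta)^d\le C/n$ of its own Taylor polynomial. Taking expectations gives error $C(h^\beta+1/n)\le C\epsilon$. Inequality (5) follows from the equivalence of norms on polynomials of bounded degree. ∎

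The next lemma is the main step. Let $\mathcal W^+$ be the set of points of $\mathcal Z\times[0,1]$ within sup-distance $\delta$ of $\mathcal W$.

**Lemma 2.** *Suppose $\delta\le\epsilon^{1/\beta}$. The family $\{U_G:G\in\mathcal G'\}$ contains a net $\mathcal V$ of radius $C\delta A\log^2n$, in the uniform norm on $\mathcal W^+$, with*
$$\log\#\mathcal V\le C\delta^{-1-\theta}A^{-\theta_*}\log^2n .$$

*Proof.* Fix $G\in\mathcal G'$.

*Step 1: refine each scenario.* For $0\le i\le i_*=\lfloor\log_2(1/A)\rfloor$, put $t_i=2^{-i}\delta$. Then $t_i\ge\delta A\ge\epsilon$, so (3) and the hypothesis give $t_i^{1/\beta}\ge\max\{\delta,\zeta\}$.

Take nested dyadic partitions of $\mathcal Z$ whose level-$i$ sides are small multiples of $t_i^{1/\beta}$. On each level-$i$ cube, replace $f$ by its Taylor polynomial, with coefficients rounded to multiples of $t_i/C$. This defines $f_i$ with $|f-f_i|\le t_i$. Set
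$$\Delta_0f=\psi_\delta(q-f_0(z)),\qquad\Delta_if=\psi_\delta(q-f_i(z))-\psi_\delta(q-f_{i-1}(z)).$$
Then
$$|\Delta_if|\le C2^{-i}\,\mathbf 1\{|q-f(z)|\le3\delta\},\qquad\Big|U_G-\sum_{i\le i_*}\mathbb E\Delta_if\Big|\le C\delta A.\tag{6}$$
Over a level-$i$ cube $Q$, the function $\Delta_if$ is $(C/\delta)$-Lipschitz and belongs to a fixed list of $n^C$ functions.

*Step 2: discard scenarios that miss the window.* Suppose $\mathcal W$ is a band, and let $z_Q=(x_Q,p_Q)$ be the center of $Q$. If $\Delta_if$ is nonzero at a point of $\mathcal W^+$ over $Q$, Lipschitz continuity gives
$$\big|F_G(f(z_Q)|z_Q)-\rho(p_{Q,l})\big|\le C(\zeta+\delta+t_i^{1/\beta})\le Ct_i^{1/\beta}.$$
The variable $F_G(f(z_Q)|z_Q)$ is uniform on $[0,1]$. So $\Delta_if$ vanishes on $\mathcal W^+$ over $Q$ outside an event $E_Q$ of probability exactly $\mu_i=\min\{1,Ct_i^{1/\beta}\}$.

For the full window, let $E_Q$ be the sure event and $\mu_i=1$. In both cases,
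$$\mu_i\ge\delta,\qquad\mu_i\,t_i^{-m/\beta}\le Ct_i^{-\theta}.\tag{7}$$

*Step 3: sample.* Let $M_i=\lceil\mu_i4^{-i}/(\delta A^2)\rceil$. The number being rounded is at least one. Draw $M_i$ independent scenarios $f^{(j)}$ conditionally on $E_Q$, and form
$$\frac{\mu_i}{M_i}\sum_{j=1}^{M_i}\Delta_if^{(j)} .$$
At each point of $\mathcal W^+$ over $Q$, its mean is $\mathbb E\Delta_if$. By (6) and the density bound, its variance is at most $C\mu_i4^{-i}\delta/M_i\le C\delta^2A^2$. Each summand is at most $C\mu_i2^{-i}/M_i\le C\delta A$ in absolute value.

Apply Bernstein's inequality on an $n^{-2}$-net of these points, and use Lipschitz continuity. Some realization is within $C\delta A\log n$ of $\mathbb E\Delta_if$ at all of them. Choose one for every cube and level. Their sum is within $C\delta A\log^2n$ of $U_G$ on $\mathcal W^+$.

*Step 4: count.* The numbers $\mu_i$ and $M_i$ do not depend on $G$. By (7), the logarithm of the number of possible sums is at most
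$$C\log n\sum_{i\le i_*}t_i^{-m/\beta}M_i\le\frac{C\log n}{\delta^{1+\theta}A^2}\sum_{i\le i_*}2^{i(\theta-2)}\le C\delta^{-1-\theta}A^{-\theta_*}\log^2n .$$
Doubling the radius lets us choose the net inside the family. ∎

**Lemma 3.** *Let $\mathcal V$ be a finite set of functions $U_G$, and let $r>0$. For each unordered pair $v\ne v'$, fix a measurable set $S=S(v,v')\subseteq\mathcal Z$, possibly empty, and a measurable $q:S\to[0,1]$ such that*
$$\int_S(v-v')^2(z,q(z))\,dz\ge8B^2r^2|S| .$$
*Put $S(v,v)=\emptyset$. Suppose some unknown $v^*\in\mathcal V$ is within $r$ of $U_{G^*}$ at all these points $(z,q(z))$. Then an estimator $\hat v\in\mathcal V$, based on the second half of the data, satisfies*
$$|S(\hat v,v^*)|\le\frac{C\delta\log(\#\mathcal V/\alpha)}{nr^2}\tag{8}$$
*with probability at least $1-\alpha$.*

*Proof.* For a given pair, put $Y_i=\psi_\delta(q(Z_i)-D_i)$ when $Z_i\in S$. The winner is the member with smaller $\sum_{Z_i\in S}(Y_i-v(Z_i,q(Z_i)))^2$, with ties broken in a fixed way. The score of $v$ is the largest $|S(v,v')|$ over the $v'$ that beat it, or zero if there are none. Let $\hat v$ minimize the score.

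Consider the pair $v,v^*$ and put $g=v-v^*$. One record contributes the loss difference
$$\xi=\mathbf 1_S\,[g^2-2g(Y-v^*)].$$
Let $\Gamma=\mathbb E\mathbf 1_Sg^2$, so that $\Gamma\ge8Br^2|S|$. Since $\mathbb E[Y|Z]=U_{G^*}(Z,q(Z))$,
$$\mathbb E\xi\ge\Gamma/2-2Br^2|S|\ge\Gamma/4,\qquad|\xi|\le C\delta,\qquad\mathbb E\xi^2\le C\delta\Gamma .$$
By Bernstein's inequality, $v$ beats $v^*$ with probability at most $\exp(-nr^2|S|/(C\delta))$.

A union bound shows that the score of $v^*$ is at most the right side of (8), with probability at least $1-\alpha$. The same then holds for $\hat v$. If the two are distinct, one beats the other, which proves (8). ∎

### A.3. Estimation on a window

**Proposition 1.** *There is an estimator $\hat H$ such that, with probability at least $1-n^{-3}$,*
$$\Big|\Big\{x:\sup_{\mathcal W_x}|\hat H-H_{G^*}|>C_1\epsilon\log^3n\Big\}\Big|\le\frac{\nu(\epsilon)}{2K}.\tag{9}$$

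*Proof.* We estimate each term of (4). By Lipschitz continuity, rounding $q$ to a multiple of $\epsilon$ changes $U_G$ by at most $C\epsilon$. Call these multiples *grid orders*.

*Case 1: $A^{-2}\delta^{-(m+1)}\le\tilde n$.* Fix an $h$-cube $Q$ of $\mathcal Z$ and a grid order $q$. By Lemma 1, the functions $U_G(\cdot,q)$ on $Q$ contain a net of size $n^C$ and radius $r=C\epsilon/\delta$. Set $S(v,v')=Q$ if $\operatorname{avg}_Q(v-v')^2\ge8B^2r^2$, and $S(v,v')=\emptyset$ otherwise.

Apply Lemma 3 with $\alpha=n^{-C}$ to all cubes and grid orders. By (3) and the case assumption,
$$\frac{\delta}{r^2h^m}\le C\big(n^{\tau/4}A^{-2}\delta^{-(m+1)}+\epsilon^{-2-m/\beta}\big)\le Cn^{1-\tau/4}.$$
The right side of (8) is therefore less than $h^m$, so $S(\hat v,v^*)$ is empty. By (5), we have estimated $U_{G^*}$ within $C\epsilon/\delta$ everywhere.

*Case 2: $A^{-2}\delta^{-(m+1)}>\tilde n$.* The left side equals $\epsilon^{-2}\delta^{3-m}$, so (3) forces $\delta\le\epsilon^{1/\beta}$. Hence $h\ge\delta n^{-\tau/(4m)}/2$. The definition of $\nu(\epsilon)$ gives
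$$A^{-2-\theta_*}\delta^{-(K+2+\theta)}\le\nu(\epsilon)\,\tilde n.\tag{10}$$

Take the net of Lemma 2, with radius $r=C\delta A\log^2n$. Call a price $h$-cube $Q$ and a grid order $q$ *admissible at $x$* if $Q\times[q-\epsilon,q+\epsilon]$ meets $\mathcal W_x$. In that case $\{x\}\times Q\times\{q\}\subseteq\mathcal W^+$.

Say that $v$ and $v'$ *disagree at $x$* if some admissible pair has
$$\operatorname{avg}_Q(v-v')^2(x,\cdot,q)\ge8B^2r^2 .$$
At each such $x$, take the first such pair, put $\{x\}\times Q$ in $S(v,v')$, and use the order $q$ there.

Apply Lemma 3 with $\alpha=n^{-4}$. The set where $\hat v$ and $v^*$ disagree has measure
$$\frac{|S(\hat v,v^*)|}{h^K}\le\frac{Cn^{\tau/4}}n\,A^{-2-\theta_*}\delta^{-(K+2+\theta)}\le Cn^{-\tau/4}\nu(\epsilon),$$
by (10). At every other $x$, inequality (5) gives $|\hat v-U_{G^*}|\le Cr\le C(\epsilon/\delta)\log^2n$ on $\mathcal W_x$.

Finally, multiply the estimates by $\delta$ and add them. There are $O(\log n)$ scales, so (4) gives (9). ∎

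### A.4. Completing the proof

There are $O(n\log n)$ triples of a product, a window and a feasible $\epsilon$. All pilot bounds and all inequalities (9) therefore hold with probability at least $1-1/n$.

The functions $F_G$ form an equicontinuous family, so they have a countable uniformly dense subset. For each product, choose the first corresponding generator that lies in $\mathcal G'$ and satisfies every inequality (9), with itself in place of $G^*$ and $2C_1$ in place of $C_1$. On the event above, any member close enough to $G^*$ qualifies. If none qualifies, choose the first member. These coordinates define $\hat G$.

For each product, window and feasible $\epsilon$, we now have
$$\sup_{\mathcal W_x}|H_{\hat G}-H_{G^*}|\le3C_1\epsilon\log^3n\tag{11}$$
outside a set of measure $\nu(\epsilon)/K$.

For feature-dependent costs, use the full window. For constant costs, use for each product a band whose $\rho$ is within $\zeta$ of the true critical ratio. Both $G^*$ and $\hat G$ lie in $\mathcal G'$, so this band contains their optimal orders at every price. Applying (11) at a true optimum and at the plug-in decision gives
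$$R(x)\le12KC_1\epsilon\log^3n$$
outside a set of measure $\nu(\epsilon)$.

Now suppose $N(\epsilon',\nu')\le n^{1-\tau}$. Take the largest dyadic $\epsilon$ with $12KC_1\epsilon\log^3n\le\epsilon'$. Any pair $(A,\delta)$ in (1) for $\epsilon$ can be increased to a pair for $\epsilon'$, with each coordinate growing by a factor at most $\epsilon'/\epsilon$. Hence
$$N(\epsilon,\nu')\le(\epsilon'/\epsilon)^CN(\epsilon',\nu')\le\tilde n .$$
So $\epsilon$ is feasible and $\nu(\epsilon)\le\nu'$, as required.

If $\nu'=0$, then $N$ does not depend on $\theta$, and we may use the full window. The left side of (11) is then continuous in $x$, so the null exceptional set is empty. ∎

## Appendix B. Proof of Theorem 2

All salvage values are zero, and $\epsilon$ is small. Every random scenario below can be written as a measurable function of a Gaussian vector. Fix a smooth $\chi:\mathbb R^m\to[0,1]$, supported in the unit ball and equal to one on the ball of radius $1/2$.

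### B.1. A baseline at which every price is optimal

Consider product $l$. Given a random function $Y:\mathcal Z\to[0,1]$ and a function $\mu$, let
$$D_l=\begin{cases}1-p_lY(z)/16&\text{with probability }1/4,\\ \mu(z)+\xi&\text{with probability }3/4,\end{cases}\tag{12}$$
where $\xi$ has density $32\cos^2(16\pi t)$ on $|t|\le1/32$.

Let $a$ be uniform on $[0,1]$. Let $b\in\mathbb R^m$ be independent of $a$ and symmetric, with $\|b\|\le1/(400\sqrt m)$. Then $|b\cdot z|\le1/200$. Put $v(z)=\mathbb E(b\cdot z)^2$. The baseline is
$$Y_0(z)=a+\mathbf 1\{\tfrac1{32}\le a\le\tfrac{31}{32}\}\,b\cdot z,\qquad\mu_0(z)=\frac13\Big(\frac5{2p_l}-1+\frac{p_l(1+v(z))}{32}\Big).$$

We have $\mu_0\in[0.1,0.52]$, so the two branches of (12) have disjoint supports. Their densities are at most $8$ and $24$. The scenarios are $\beta$-Hölder for large $L$ and nonincreasing in $p_l$. Their slope in $p_l$ is bounded away from zero on the second branch, and on the first branch when $\frac1{32}\le a\le\frac{31}{32}$.

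For $y\in[\frac1{16},\frac{15}{16}]$, the density of $Y_0(z)$ at $y$ is one, and
$$\mathbb E\max\{y,Y_0(z)\}=\tfrac12\big(1+y^2+v(z)\big).$$
At the order $q=1-p_ly/16$, the expected profit is therefore
$$\frac{3p_l\mu_0}4+\frac{p_l}4-\frac{p_l^2}{64}\,\mathbb E\max\{y,Y_0(z)\}-cq=\frac58-2(1-q)^2-cq .$$
For $c\in[\frac1{16},\frac18]$, this is maximized at $q=1-c/4$, which corresponds to $y=4c/p_l\in[\frac18,\frac12]$. By concavity in $q$, the maximum is global. Its value $\pi_0$ does not depend on any price.

Products $2,\dots,K$ receive independent baseline demands with $b=0$ and cost $1/8$. They carry no information and contribute nonnegative regret, so we consider only product 1.

### B.2. A testing lemma

**Lemma 4.** *Let $\Sigma\subseteq\{\pm1\}^J$ contain at least $7/8$ of all sign vectors and index generators $G_\sigma$. Let $X_1,\dots,X_J\subseteq\mathcal X$ be disjoint, with total measure $T$. Suppose that whenever $\sigma,\sigma'\in\Sigma$ differ only in coordinate $j$:*

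1. *the laws of the sample are within total variation distance $1/2$;*
2. *at each $x\in X_j$, the two regrets of any decision sum to more than $2\epsilon$.*

*Then every rule has $\mathbb P(|\{R>\epsilon\}|\ge T/16)\ge1/8$ under some $G_\sigma$.*

*Proof.* For each $j$, there are at least $\frac38 2^J$ such pairs. For each pair and each $x\in X_j$, the two probabilities of $R(x)>\epsilon$ sum to at least $1/2$. Averaging over $\Sigma$ gives a $\sigma$ under which $|\{R>\epsilon\}\cap\bigcup_jX_j|$ has mean at least $3T/16$. This variable is at most $T$, and the claim follows. ∎

Since $N$ is at most twice its larger term, it suffices to treat that term.

### B.3. The first term of (1)

Take $b=0$, $Y=Y_0$, $c=1/8$ and $h=C_2\epsilon^{1/\beta}$. Let the $x_j$ form a grid of spacing $2h$, at distance at least $h$ from the boundary. Put $z_j=(x_j,\bar p)$, where $\bar p$ is the center of $\mathcal P$, and set
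$$\mu_\sigma(z)=\mu_0(z)+\alpha_0h^\beta\sum_j\sigma_j\chi\big((z-z_j)/h\big).$$
For a small constant $\alpha_0$, these generators lie in $\mathcal G_\beta$ and remain monotone in own price.

Let $X_j$ be the ball of radius $h/2$ about $x_j$, and let $x\in X_j$. If $\sigma_j=1$, the price $\bar p$ earns at least $\pi_0+\frac34\alpha_0h^\beta$. If $\sigma_j=-1$, a price far from $\bar p$ earns $\pi_0$. By concavity of $\min\{q,\cdot\}$, the two profits of any one decision sum to at most $2\pi_0$. Its regrets therefore sum to more than $2\epsilon$ when $C_2$ is large.

The square root of the density of $\xi$ is Lipschitz. So flipping one sign gives squared Hellinger distance at most $Ch^{2\beta+m}$ per record. Lemma 4 applies when $n\le\epsilon^{-2-m/\beta}/C$. The measure $T$ is bounded below by a constant, so $T/16>\nu_0$ for small $\nu_0$.

### B.4. The second term of (1)

We hide a small profit change at a random price near each of many feature vectors. Each change is a superposition of waves carried by scenarios with different slopes. Every scenario meets few of these changes, with random signs, and so it stays smooth.

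**Parameters.** Let $(A_0,\delta_0)$ attain the maximum in (1). We may assume $\delta_0\le\epsilon^{1/\beta}$, since otherwise the first term is at least as large. Put
$$\Lambda=\log(1/\epsilon),\qquad\delta=\Lambda^2\delta_0,\qquad A=A_0/\Lambda^3,$$
so that $A\delta^2=\Lambda\epsilon$. Let $\lambda=1/A_0$ if $\theta\le2$, and $\lambda=1$ otherwise. Define
$$w=(\lambda A_0\delta)^{1/\beta},\qquad J_0=\frac{\lambda^2}{\delta w^{\beta\theta}}=\delta^{-1-\theta}A_0^{-\theta_*},$$
$$h^k=\max\Big\{\delta^k,\frac{\nu}{\nu_0J_0}\Big\},\qquad\alpha=\min\{1,h^kJ_0\}\ge\nu/\nu_0 .$$

We have $w^\beta\ge\epsilon/\delta_0\ge\delta_0^{\beta-1}\ge\delta^\beta$ for small $\epsilon$. Also, $1/J_0\le w^{\beta\theta}\le w^k$. Hence
$$\delta\le h\le w=o(1).$$

**Random centers.** Take a grid $\{x_j\}$ in $\mathcal X$ with spacing $C_3h$, at distance at least $h$ from the boundary. The constant $C_3>2$ is chosen below. For each $j$, make these independent choices:

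- activate $j$ with probability $\alpha$;
- draw a price vector $p^j$ uniformly from $\mathcal P$;
- set $c^j=1/8$ for constant costs, or draw $c^j$ uniformly from $[\frac1{16},\frac18]$ for feature-dependent costs;
- draw a fair sign $\sigma_j$.

The cost of product 1 is $c^j$ within distance $h$ of $x_j$, and $1/8$ elsewhere. Put $z_j=(x_j,p^j)$ and $y_j=4c^j/p^j_1$. All sums below run over active $j$.

**Waves.** Let $b'$ have a fixed smooth symmetric density $\omega$ supported in the ball of radius $1/(400\sqrt m)$. Obtain $b$ by multiplying the feature coordinates of $b'$ by $\delta/h$.

Choose a smooth $g_0$, compactly supported in $(-1,1)$, that equals $t^{m+1}/(m+1)!$ on $[-\frac12,\frac12]$. Let $g=g_0^{(m+1)}$, so that $g=1$ on that interval. For $u\in\mathbb R^m$ and $t\in\mathbb R$, define
$$W_b(u,t)=A\sum_j\sigma_j\,\chi\Big(u-\frac{z_j}w\Big)\,g'\Big(t-\frac{y_j-b\cdot z_j}\delta\Big).$$

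**Lemma 5.** *With probability $1-o(1)$, all partial derivatives of $W_b$ in $(u,t)$ of orders $0,\dots,\lceil\beta\rceil$ are bounded, uniformly in $(b,u,t)$, by*
$$CA\lambda\Lambda=\frac{Cw^\beta}{\delta\Lambda^2}=o(1).\tag{13}$$

*Proof.* Fix $(b,u,t)$. Each derivative is a sum of independent centered terms bounded by $CA$. Term $j$ vanishes unless $j$ is active and
$$\|z_j-wu\|\le w,\qquad|y_j-b\cdot z_j-\delta t|\le\delta.\tag{14}$$
At most $C(w/h)^k$ grid points meet the constraint on $x_j$.

For feature-dependent costs, the constraint on $p^j$ has probability at most $Cw^K$. Given $p^j$, the second condition in (14) confines $c^j$ to an interval of length $C\delta$.

For constant costs, the constraint on $p^j_2,\dots,p^j_K$ has probability at most $Cw^{K-1}$. The derivative of $y_j-b\cdot z_j$ in $p^j_1$ is at most $-\frac18+\frac1{400}$. So the second condition confines $p^j_1$ to an interval of length $C\delta$.

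In both cases (14) has probability at most $C\delta w^{\beta\theta-k}$. The variance is therefore at most
$$CA^2\alpha h^{-k}\delta w^{\beta\theta}\le CA^2\lambda^2 .$$
Since $\lambda\ge1$, Bernstein's inequality gives (13) with failure probability at most $\epsilon^{C'}$, where $C'$ can be made as large as we wish. The ranges of $(b,u,t)$ on which $W_b$ can be nonzero, and the Lipschitz constants of these derivatives, are bounded by powers of $1/\epsilon$. A union bound over a net completes the proof. ∎

The expected number of active points is of order $\alpha h^{-k}=\min\{h^{-k},J_0\}$, which tends to infinity. We can therefore fix the active set, prices and costs so that two properties hold. The number of active points is at least half its mean, and (13) holds for a set $\Sigma$ containing $7/8$ of the sign vectors. Only the signs are unknown to the learner.

**The generators.** Fix $\sigma\in\Sigma$ and put
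$$V_b(z,y)=\delta\,W_b\big(z/w,(y-b\cdot z)/\delta\big).$$
For $a\in[\frac1{32},\frac{31}{32}]$, define $Y_\sigma(z)$ as the solution $Y$ of
$$Y+V_b(z,Y)=a+b\cdot z.\tag{15}$$
For other $a$, let $Y_\sigma=a$. The left side of (15) is strictly increasing in $Y$, by (13). Use $Y_\sigma$ and $\mu_0$ in (12).

To check smoothness, write the solution as $a+b\cdot z+\delta\,\phi(z/w)$. Then
$$\phi(u)+W_b\big(u,a/\delta+\phi(u)\big)=0 .$$
Implicit differentiation and (13) bound the derivatives of $\phi$ up to order $\lceil\beta\rceil$ by $Cw^\beta/(\delta\Lambda^2)$. So the $i$th derivatives of $Y_\sigma-Y_0$ are at most $Cw^{\beta-i}/\Lambda^2$ for $i\le\lceil\beta\rceil$. Interpolating between the last two orders shows that its $\beta$-Hölder norm is $o(1)$. The scenarios thus remain $\beta$-Hölder, $[0,1]$-valued and monotone in own price.

**Their laws.** The function $V_b(z,y)$ vanishes unless $y\in[\frac1{10},\frac35]$. Since $a$ is uniform, (15) gives
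$$\mathbb P(Y_\sigma(z)\le y)=\mathbb P(Y_0(z)\le y)+\mathbb E_bV_b(z,y).\tag{16}$$
Define
$$\Phi_i(u,t)=\int g^{(i)}(t-b'\cdot u)\,\omega(b')\,db',\qquad i=0,1,2 .$$
Integrating by parts $m+1$ times in the direction of $u$ gives
$$|\Phi_i(u,t)|\le C(1+\|u\|)^{-m-1}\,\mathbf 1\{|t|\le1+\|u\|\}.\tag{17}$$

Write
$$u_j=\Big(\frac{x-x_j}h,\frac{p-p^j}\delta\Big),\qquad t_j=\frac{y-y_j}\delta,\qquad\chi_j=\chi\Big(\frac{z-z_j}w\Big).$$
Differentiating (16), the density of $Y_\sigma(z)$ differs from the baseline by
$$A\sum_j\sigma_j\chi_j\Phi_2(u_j,t_j).\tag{18}$$
By (13), this is $o(1)$ uniformly, and it is supported where the baseline density is one. In particular, the generator belongs to $\mathcal G_\beta$.

Integrating (16), the profit at any order $q=1-p_1y/16$ differs from the baseline by
$$-\frac{p_1^2}{64}\,A\delta^2\sum_j\sigma_j\chi_j\Phi_0(u_j,t_j).\tag{19}$$

**Separation.** Let $X_j$ be the ball of radius $h/2$ about an active $x_j$, and let $x\in X_j$. By (17), the terms of (19) other than $j$ have total absolute value at most $\iota=CC_3^{-m-1}A\delta^2$. Choose $C_3$ so that $\iota\le A\delta^2/512$.

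At $p=p^j$ and $y=y_j$, we have $\chi_j=\Phi_0(u_j,0)=1$. So if $\sigma_j=-1$, the optimal profit is at least $\pi_0+A\delta^2/64-\iota$. If $\sigma_j=1$, a price at distance more than $w$ from $p^j$ earns at least $\pi_0-\iota$. By (19), the two profits of any one decision sum to at most $2\pi_0+2\iota$. Its regrets therefore sum to at least
$$A\delta^2/64-4\iota\ge\Lambda\epsilon/128>2\epsilon .$$

**Information.** On the first branch of (12), demand is a one-to-one function of $Y$ given $z$. By (17) and (18), flipping one sign gives a $\chi^2$-divergence per record of at most
$$CA^2h^k\delta^{K+1}\iint\Phi_2(u,t)^2\,du\,dt\le CA^2h^k\delta^{K+1}.$$
Lemma 4 therefore applies whenever
$$n\le\frac1{CA^2h^k\delta^{K+1}}=\frac1C\min\left\{\frac1{A^2\delta^{m+1}},\ \frac{\nu_0}{\nu A^2A_0^{\theta_*}\delta^{K+2+\theta}}\right\}.$$
The right side is at least the second term of (1) divided by a fixed power of $\Lambda$.

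Finally, $T\ge\alpha/C_4$ for a constant $C_4$ that does not depend on $\nu_0$. Since $\alpha>0$ and $\alpha\ge\nu/\nu_0$, choosing $\nu_0<1/(16C_4)$ gives $T/16>\nu$. ∎

## Appendix C. Proof of Corollary 1

Put $\delta=\epsilon^t$ with $0\le t\le\frac12$. At $\nu=1$, the two entries of the minimum in (1) are $\epsilon^{-e_1(t)}$ and $\epsilon^{-e_2(t)}$, where
$$e_1(t)=2(1-2t)+(m+1)t,\qquad e_2(t)=(2+\theta_*)(1-2t)+(K+2+\theta)t .$$
We check that $\max\{2+m/\beta,\max_t\min(e_1,e_2)\}$ equals (2).

- If $\theta\ge k-1$, then $e_1\le e_2$ throughout. The maximum of $e_1$ is $\max\{2,(m+1)/2\}$, and the last two entries of (2) both equal $(m+1)/2$.
- If $\theta<k-1$ and $\theta\le2$, the lines cross at $t_0=2/(k+3-\theta)<\frac12$. The maximum is attained at $0$, $t_0$ or $\frac12$. The values there are $2$ and the last two entries of (2).
- If $2<\theta<k-1$, the maximum lies between $(K+2+\theta)/2$ and $\max\{2+\theta,(K+2+\theta)/2\}$, and $2+\theta\le2+m/\beta$. The middle entry of (2) is a convex combination of $4$ and the last entry, so it is redundant.

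Thus $\epsilon^{-\kappa}\le N(\epsilon,\nu)\le2\epsilon^{-\kappa}/\nu$.

On the event of Theorem 1, we get $|\{R>\epsilon\}|\le2\epsilon^{-\kappa}n^{\tau-1}$ for all $\epsilon\le1$. Regret is bounded and $\kappa>1$, so integration gives $\mathbb E\int R\le Cn^{-(1-\tau)/\kappa}$. Here $\tau$ is arbitrary. For the lower bound, apply Theorem 2 with $\nu=\nu_0$ and $\epsilon=n^{-1/\kappa}/\log^Cn$. ∎

## Appendix D. Proof of Theorem 3

**The instances.** Here $m=k+1$. Put $\rho=\rho(p)$ and $q_0=\frac14+\frac\rho2$. Choose $r>0$ with $I=[q_0-r,q_0+r]\subseteq[\frac14+r,\frac34-r]$. Let $b$ have a smooth compactly supported density $\omega$, with $\|b\|\le r/(2\sqrt m)$. Let
$$\delta=\frac1{4\pi\lceil n^{1/(m+2)}\rceil}.$$

Under $G^0$, demand is uniform on $[\frac14,\frac34]$. Under $G^b$, it equals $a+b\cdot z$ or $a'-b\cdot z$ with equal probability. Here $a'$ is uniform on $[\frac14,\frac34]$, and $a$ has density $2+\cos(a/\delta)$ on that interval. For $q\in I$, the distribution functions are
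$$F^0(q)=2q-\tfrac12,\qquad F^b(q|z)=F^0(q)+\frac\delta2\sin\frac{q-b\cdot z}\delta .$$
All densities are at most $5/2$, and they are at least $3/2$ on $I$. The optimal order $q^*$ is within $\delta/4$ of $q_0$. By concavity, an order error of at least a constant times $\delta$ causes regret of at least a constant times $\delta^2$.

**Two facts about the rule.** Fix $x$ and put $z=(x,p)$. Condition on a design in which every cube of side $\delta$ contains at most $Cn\delta^m$ points. This has probability tending to one.

Let $\hat F(q)=\sum_iw_i\mathbf 1\{D_i\le q\}$. The weighted profit has right derivative $(p-s)(\rho-\hat F(q))$. So $\hat q$ cannot lie in an open interval on which $\hat F-\rho$ has a constant nonzero sign.

Next, symmetrize and apply Doob's inequality to partial sums ordered by demand. Under any of our instances, this gives
$$\mathbb E\sup_q|\hat F(q)-\mathbb E\hat F(q)|\le C\|w\|_2,\tag{20}$$
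$$\mathbb E\sup_{|q-q_0|\le t}\big|(\hat F-\mathbb E\hat F)(q)-(\hat F-\mathbb E\hat F)(q_0)\big|\le C\|w\|_2\sqrt t.\tag{21}$$

**Small weights miss the signal.** Suppose $\|w\|_2\le\alpha_1\delta$, for a small constant $\alpha_1$. Under $G^b$,
$$\sup_I|\mathbb E\hat F-F^0|\le\frac\delta2|S_b|,\qquad S_b=\sum_jw_je^{-\mathrm i\,b\cdot Z_j/\delta}.$$
The Fourier transform $\hat\omega$ decays faster than every power. Hence
$$\mathbb E_b|S_b|^2\le\|w\|_2^2\max_i\sum_j\big|\hat\omega((Z_i-Z_j)/\delta)\big|\le C\|w\|_2^2\,n\delta^m\le C\alpha_1^2 .$$
By (20), for small $\alpha_1$ we have $\sup_I|\hat F-F^0|\le\delta/100$ with probability at least $7/8$ over $b$ and the demands. On this event, $\hat q$ is either within $\delta/200$ of $q_0$ or outside the interior of $I$.

Since $\|z\|\ge1$, the mean of $\sin^2((q_0-b\cdot z)/\delta)$ over $b$ tends to $1/2$, uniformly in $x$. So this sine has absolute value at least $1/2$ with probability at least $1/4$. In that case $|q^*-q_0|\ge\delta/10$. Altogether, $|\hat q-q^*|\ge\delta/20$ with probability at least $1/8$.

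**Large weights are too noisy.** Suppose $\|w\|_2>\alpha_1\delta$, and use $G^0$. The variable $\hat F(q_0)-\rho$ has mean zero, variance $\rho(1-\rho)\|w\|_2^2$, and fourth moment at most $C\|w\|_2^4$. By the Paley–Zygmund inequality, its absolute value exceeds $\alpha_2\|w\|_2$ with probability at least $\alpha_2$, for some constant $\alpha_2>0$.

Put $t=\alpha_1\alpha_2\delta/8$. Within distance $t$ of $q_0$, the mean of $\hat F$ changes by at most $2t\le\alpha_2\|w\|_2/4$. By (21), its centered part changes by at most $\alpha_2\|w\|_2/4$ with probability $1-o(1)$. So with probability at least $\alpha_2/2$, the function $\hat F-\rho$ has a constant nonzero sign there, and $|\hat q-q^*|\ge t$.

**Conclusion.** Combining the two cases, for every $x$,
$$\mathbb P_{G^0}\big(R(x)\ge\delta^2/C\big)+\mathbb E_b\,\mathbb P_{G^b}\big(R(x)\ge\delta^2/C\big)\ge1/C .$$
Integrate over $x$. Since $\delta^2$ has order $n^{-2/(k+3)}$, either $G^0$ or some $G^b$ satisfies the theorem. ∎
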